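# Flat Valleys That Trap SGD: A Dimension Threshold in the Quadratic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Along directions where the mean loss is flat, stochastic gradient descent (SGD) is expected to wander away. We ask whether it does so when the minibatch curvature along those directions fluctuates. We work in the quadratic model with bounded i.i.d. coefficients and a positive semidefinite mean Hessian, whose kernel (the valley) has dimension $k$.

Let $\Xi$ be the minibatch Hessian compressed to the valley. For $k\ge2$ we prove that the top Lyapunov exponent of the small-step valley dynamics is at most
$$\frac{k-2}{2(k+2)}\,\|\mathbb E\,\Xi^2\|.$$
The constant is optimal, and no isotropy or commutativity is assumed. For $k=2$ the exponent vanishes only when the curvature noise generates a time-changed Brownian motion. In every other two-dimensional valley, SGD has a stationary distribution at all small learning rates. For each $k\ge3$ this fails on an open set of covariances. Finally, we give planar examples in which the existence of a stationary distribution depends on the parity of the number of sample Hessians. Hence no finite truncation of the master equation decides it.

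## 1 Introduction

Near a critical point, SGD is often pictured as a Brownian particle in a fixed potential (Mandt et al., 2017). Sharp directions hold the particle and flat directions let it go. Since neural network losses have many flat directions, the second half of this picture matters for any account of late training.

Ignashin et al. (2026) propose to think instead of deterministic motion in a landscape that is redrawn with every minibatch. They expand the resulting master equation and compute the parameter variance in a quadratic model where both gradient and Hessian fluctuate. From the growth of this variance they conclude that flat directions have no stationary distribution.

Their viewpoint suggests a question that the variance cannot answer. A force that comes from a landscape is a gradient, so its Jacobian is symmetric, whereas an external random force has no such constraint. *Does this symmetry alone limit how SGD can move along a flat valley?* We show that it does, and determine the exact limit in every dimension.

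**Contributions.** All statements about SGD refer to the quadratic model of Section 3 at sufficiently small learning rate $\eta$.

- **Planar valleys.** Symmetric Itô noise never raises the Lyapunov exponent of a planar linear gradient flow. In an exactly flat plane it strictly lowers it, except in an explicit Brownian family (Proposition 1).
- **A sharp bound on escape.** In an exactly flat valley of dimension $k\ge2$, symmetry reduces the largest possible exponent by the factor $(k-2)/(k+2)$ (Proposition 2).
- **Trapping of discrete SGD.** A negative valley exponent gives SGD a stationary law, whatever the coupling to sharp directions. For exactly flat valleys and nondegenerate noise, this law has infinite mean, and its limit as $\eta\to0$ does not depend on the batch size (Proposition 3).
- **Failure of every truncation.** There are pairs of finite datasets whose master equations agree to any prescribed order, of which exactly one has a stationary distribution (Proposition 4).

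## 2 Related Work

**Multiplicative noise in SGD.** Stationarity of an affine random recursion is governed by its Lyapunov exponent (Kesten, 1973; Bougerol and Picard, 1992). This theory explains heavy tails of SGD near minima (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). Zhang et al. (2026) study flat minima where higher-order terms of the mean loss provide confinement. In an exactly flat valley the mean loss provides none.

**Noise-induced attraction.** Ziyin et al. (2023) and Chen et al. (2023) show that curvature noise can make saddles attractive even when moments diverge. Their explicit criteria are exact for scalar or decoupled dynamics, and the trapping mechanism for $k=1$ is theirs and classical. The multidimensional sufficient condition of Chen et al. asks for contraction in every direction. The upper bounds of Sutter et al. (2019) for matrix products similarly maximize one-step growth over states.

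**Exact exponents.** Isotropic linear flows were solved by Le Jan (1985), Baxendale and Harris (1986) and Newman (1986), and the dependence of the sign on dimension is well known there. Comtet et al. (2013) express the exponent of near-identity $2\times2$ products through special functions. Without symmetry, Itô noise can destabilize a system already in the plane (Khasminskii, 1967; Mao, 1994).

**Positioning of this work.** The value of our bound is an isotropic exponent of the known kind. What is new, to our knowledge, is that no symmetric noise exceeds it, together with the description of equality. For $k\ge3$ we start from the computation behind the Fisher information identity of Bedrossian et al. (2022), who use it for lower bounds. Symmetry lets us recenter the square in that identity and obtain an upper bound. The planar proof is different, and uses a phase factor as in magnetic Hardy inequalities (Laptev and Weidl, 1999).

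## 3 Setup and Problem Formulation

**The quadratic model.** Let $(G_n,H_n)$ be i.i.d. copies of a bounded pair $(G,H)$, where $G\in\mathbb R^d$ and $H$ is symmetric. Assume $\mathbb EG=0$ and $\bar H=\mathbb EH\succeq0$. The *valley* is $F=\ker\bar H$, of dimension $k\ge1$. We write $w=(x,y)\in F\oplus F^\perp$, and a subscript $F$ denotes projection on $F$.

To include nearly flat directions, we add a curvature $\eta P$, where $P$ is a fixed symmetric operator on $F$, extended by zero. The valley is *exactly flat* if $P=0$. The minibatch loss is $G_n^\top w+\frac12w^\top(H_n+\eta P)w$, so SGD reads
$$w_{n+1}=A_nw_n-\eta G_n,\qquad A_n=I-\eta H_n-\eta^2P.\tag{1}$$
The gradient noise is *nondegenerate* if $\operatorname{Cov}(G+Hw)$ is nonsingular for every $w$.

**Stationarity.** Two runs that share their minibatches separate at a rate governed by
$$\chi(\eta)=\lim_{n\to\infty}\tfrac1n\,\mathbb E\log\|A_n\cdots A_1\|.$$
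We use the following theorem of Bougerol and Picard (1992). If $\chi<0$, then (1) has a unique stationary law, which attracts every initial condition. Conversely, if a stationary law exists and no proper affine subspace is almost surely mapped into itself, then $\chi<0$. Nondegenerate noise excludes such subspaces.

**The valley equation.** Let $g=G_F$, let $\Xi$ be the compression of $H$ to $F$, and put $Q=\mathbb E\,\Xi^2$. Both $g$ and $\Xi$ have mean zero. Choose finitely many pairs $(g_a,\Xi_a)$, with $\Xi_a$ symmetric, whose combination with independent standard normal weights has the covariance of $(g,\Xi)$. On the time scale $t=\eta^2n$, the relevant Itô equation is
$$dx=-Px\,dt+\sum_a(g_a+\Xi_ax)\,dW_a.\tag{2}$$
Let $X_t$ be the fundamental matrix of its homogeneous part, obtained by setting $g_a=0$, and define
$$\Lambda=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|X_t\|.$$

The valley is *irreducible* if $P$ and the $\Xi_a$ have no common invariant subspace other than $0$ and $F$. It is *elliptic* if $\mathbb E(v^\top\Xi u)^2>0$ for all orthonormal $u,v\in F$. Elliptic valleys are irreducible.

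## 4 Main Theoretical Results and Analysis

For $P=0$, the second moment gives $\Lambda\le\frac12\|Q\|$. Without symmetry, and with $Q=\mathbb E\,\Xi^\top\Xi$, this bound is attained by skew-symmetric noise in the plane. Maximizing the instantaneous logarithmic growth rate over directions does not improve it either: for $\Xi=\pm\operatorname{diag}(1,-1)$, that rate equals $\frac12\|Q\|$ on the diagonals. Any improvement must use the distribution of the direction of $x$.

**Planar valleys.**

**Proposition 1 (Symmetric noise cannot destabilize a plane).** *Let $k=2$. Then $\Lambda\le-\lambda_{\min}(P)$. If $P=0$, then $\Lambda=0$ if and only if there is a matrix $\Sigma\succeq0$ such that*
$$\mathbb E[\Xi xx^\top\Xi]=(x^\top\Sigma x)\,\Sigma\qquad\text{for all }x\in F.\tag{3}$$

The proof is in Appendix B. Under (3), the homogeneous valley equation is a Brownian motion of covariance $\Sigma$ run on a random clock, so we call such $\Xi$ *Brownian*. These covariances form a three-parameter family in a six-dimensional cone.

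**Valleys of any dimension.**

**Proposition 2 (Sharp bound on the escape rate).** *Let $k\ge2$ and $P=0$. Then*
$$\Lambda\le\frac{k-2}{2(k+2)}\,\|Q\|.\tag{4}$$
*Equality holds if*
$$\operatorname{tr}\Xi=0\ \text{ a.s.}\qquad\text{and}\qquad \mathbb E(u^\top\Xi u)^2\ \text{ is constant on the unit sphere}.\tag{5}$$
*If $k\ge3$ and the valley is elliptic, equality holds only under (5).*

The proof is in Appendix C.

**Implications of Eq. (4).**

- **Harmonic landscapes escape fastest.** Condition (5) says that every minibatch loss is harmonic along the valley, and that its curvature fluctuates equally in all directions. The traceless Gaussian orthogonal ensemble (GOE) has such a covariance for every $k$.
- **Only blocks matter.** If $\Xi$ is block diagonal, $\Lambda$ is the largest block exponent, and (4) applies to each block of size at least two.
- **Trapping needs less curvature than bounded variance.** Taking $P=pI$ lowers $\Lambda$ by $p$, so any $p$ above the right side of (4) makes it negative. When $Q$ is a multiple of the identity, mean-square stability requires $p>\frac12\|Q\|$. For $k=3$ this is five times as much.

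**Return to discrete SGD.** The next result allows arbitrary correlation between $G$ and $H$, and arbitrary fluctuating couplings between $F$ and $F^\perp$.

**Proposition 3 (The valley exponent governs small steps).**

*(a) We have $\limsup_{\eta\to0}\chi(\eta)/\eta^2\le\Lambda$. If the valley is irreducible, then $\chi(\eta)/\eta^2\to\Lambda$.*

*(b) If $\Lambda<0$, then for all small $\eta$ the law of $w_n$ converges from every start to a unique stationary law $\pi_\eta$. As $\eta\to0$, the laws $\pi_\eta$ converge weakly to $\pi_0\otimes\delta_0$, where $\pi_0$ is the unique stationary law of (2).*

*(c) If $P=0$ and the noise is nondegenerate, every stationary law of (1) has infinite first absolute moment.*

The proof is in Appendix D. Parts (b) and (c) explain why a variance calculation misses the trapping: the distribution converges while its variance diverges. When $P=0$, changing the batch size only rescales time in (2), so $\pi_0$ depends on neither the learning rate nor the batch size.

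**Corollary 1 (Dimension threshold).** *Let $P=0$.*

1. *Suppose that $k=1$ and $\Xi\not\equiv0$, or that $k=2$ and $\Xi$ is not Brownian. Then SGD has a unique stationary law for all small $\eta$. The same holds for any $k$ if $\Xi$ is block diagonal with such blocks.*
2. *For every $k\ge3$ there is a nonempty open set of covariances of $\Xi$ for which $\chi(\eta)>0$ at all small $\eta$. With nondegenerate noise, SGD then has no stationary law.*

*Proof.* For $k=1$ we have $\Lambda=-Q/2$. The first part therefore follows from Propositions 1 and 3(b). For the second, the traceless GOE covariance is elliptic, and its growth function $\kappa$ in (7) below is a positive constant. Ellipticity and positivity of $\kappa$ persist for nearby covariances. Lemma 1(ii) and Proposition 3(a) give $\chi>0$, and the Bougerol–Picard theorem applies. ∎

**The Brownian case.** When $\Lambda=0$, higher moments can decide stationarity, and arbitrarily high ones may be needed. Identify $\mathbb R^2$ with $\mathbb C$, fix $N\ge3$, and consider
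$$L(z)=\operatorname{Re}(\bar Gz)+\tfrac12\operatorname{Re}(\bar\xi z^2),\qquad\nabla L(z)=G+\xi\bar z.\tag{6}$$
Here $\xi$ is a uniform $N$-th root of unity, and $G$ is independent and uniform on $\{\pm1,\pm i\}$. The mean loss is identically zero. The Hessians are centered versions of the harmonic frames used by Recht and Ré (2012).

**Proposition 4 (A parity effect).** *For the loss (6), with $N$ fixed and $\eta\to0$,*
$$\chi(\eta)=\frac{(-1)^{N+1}}{N^3}\,\eta^{2N-2}+O(\eta^{2N-1}).$$
*Hence, for all small $\eta$, SGD has a stationary law if $N$ is even and has none if $N$ is odd.*

The proof is in Appendix E. For $a+b<N$ we have $\mathbb E\,\xi^a\bar\xi^b=\mathbf 1_{a=b}$, so the datasets $N$ and $N+1$ have the same gradient moments up to order $N-1$ at every point. The order-$\eta^m$ term of the expanded master equation depends only on the $m$-th gradient moments (Ignashin et al., 2026, Appendix A). The two expansions therefore agree through order $\eta^{N-1}$, although exactly one of the two processes has a stationary law.

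## 5 Examples

**One flat direction.** Let $k=1$ and $P=0$, with $g$ and $\Xi$ uncorrelated and of variances $D>0$ and $\Gamma>0$. Equation (2) has no drift and diffusion coefficient $D+\Gamma x^2$, so $\pi_0$ has density proportional to $(D+\Gamma x^2)^{-1}$. This is a Cauchy law of half-width $\sqrt{D/\Gamma}$.

**Independent Hessian entries.** Ignashin et al. take the entries of the Hessian, in the mean-Hessian eigenbasis, to fluctuate independently with variances $\Gamma_{ij}$. In a flat plane this gives
$$\mathbb E(v^\top\Xi x)^2=\Gamma_{11}v_1^2x_1^2+\Gamma_{22}v_2^2x_2^2+\Gamma_{12}(v_1x_2+v_2x_1)^2.$$
Comparing coefficients with $(x^\top\Sigma x)(v^\top\Sigma v)$ shows that $\Xi$ is Brownian only if $\Gamma_{12}=0$ and $\Gamma_{11}\Gamma_{22}=0$. The plane therefore traps SGD at small $\eta$ whenever neither row of this block of $\Gamma$ vanishes.

## 6 Limitations

The results concern the quadratic model with independent minibatches. The stationary width does not shrink with $\eta$, so for a general loss the iterates may leave the region where that model is accurate. The effects appear on the time scale $\eta^{-2}$ or later, and are compatible with diffusion over shorter horizons. We report no experiments.

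If $H\succeq0$ almost surely, then $H$ annihilates $F$, and in an exactly flat valley $x_n$ is a random walk. Trapping thus requires nonconvex minibatch losses. For $k\ge3$ we prove the sharp bound only when $P$ is a multiple of the identity. Whether (4) holds for every $P\succeq0$ remains open.

## 7 Conclusion

Noise that comes from a fluctuating quadratic landscape has a symmetric Jacobian, and this lowers the maximal escape rate along a flat valley by the factor $(k-2)/(k+2)$. In two dimensions, small-step SGD is consequently trapped unless its curvature noise is Brownian. In that remaining case, the outcome can depend on moments of arbitrarily high order.

## Appendix A. The angular process

Let $\mathcal L$ be the generator of the homogeneous part of (2), and let $u=x/|x|$. Functions on the unit sphere of $F$ are extended to be homogeneous of degree zero. For symmetric $B$, we regard $V_B(u)=Bu-(u^\top Bu)u$ as a derivation on the sphere. Its divergence is $\operatorname{tr}B-k\,u^\top Bu$.

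Put $V_a=V_{\Xi_a}$, $h_a=u^\top\Xi_au$, $h=(h_a)_a$ and $q=u^\top Qu$. Direct differentiation gives
$$\mathcal L\log|x|=\kappa:=\tfrac12q-|h|^2-u^\top Pu,\qquad \mathcal L\varphi=\tfrac12\sum_aV_a^2\varphi-V_{P+Q/2}\,\varphi.\tag{7}$$
The following lemma collects standard arguments of Khasminskii and of Furstenberg and Kifer.

**Lemma 1.**

*(i) For every $\delta>0$ there is a smooth $\varphi$ on the sphere with $\kappa+\mathcal L\varphi\le\Lambda+\delta$.*

*(ii) In an irreducible valley, $\Lambda=\int\kappa\,d\nu$ for every probability measure $\nu$ on the sphere that satisfies $\int\mathcal L\varphi\,d\nu=0$ for all smooth $\varphi$.*

*(iii) For an irreducible valley, $(\Lambda,Q)$ is a limit of the corresponding pairs for elliptic valleys with the same $P$.*

*Proof.* The angular semigroup $T_t$ preserves smooth functions, because $X_t$ and $X_t^{-1}$ have moments of all orders.

(i) For $\varphi=\int_0^T(1-t/T)\,T_t\kappa\,dt$ we have
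$$\kappa+\mathcal L\varphi=\frac1T\int_0^TT_t\kappa\,dt=\frac1T\,\mathbb E\log|X_Tu|\le\frac1T\,\mathbb E\log\|X_T\|.$$
Take $T$ large.

(ii) The measure $\nu$ is stationary, since $\int\mathcal LT_t\varphi\,d\nu=0$. We may assume it is ergodic. By Itô's formula and the ergodic theorem, $t^{-1}\log|X_tu|\to\int\kappa\,d\nu$ almost surely for $\nu$-almost every $u$. The span of the support of $\nu$ is preserved by $X_t$, hence by $P$ and the $\Xi_a$, so it equals $F$. The convergence therefore holds for a basis, and so for $\|X_t\|$.

(iii) Add an independent GOE noise whose amplitude tends to zero. The perturbed valleys are elliptic. Every weak limit of their stationary measures satisfies the hypothesis of (ii), and their functions $\kappa$ converge uniformly. ∎

## Appendix B. Proof of Proposition 1

Adding a multiple of the identity to $P$ only shifts $\Lambda$, so assume $\lambda_{\min}(P)=0$. We first treat elliptic valleys.

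### B.1 The stationary density

Write
$$\Xi_a=\begin{pmatrix}\tau_a+\alpha_a&\beta_a\\ \beta_a&\tau_a-\alpha_a\end{pmatrix},\qquad u=(\cos\theta,\sin\theta),\qquad\sigma_a=u'^\top\Xi_au,$$
where primes denote derivatives in $\theta$. As vectors indexed by $a$,
$$\sigma=-\alpha\sin2\theta+\beta\cos2\theta,\qquad h=\tau-\tfrac12\sigma'.$$
Ellipticity means that $\alpha$ and $\beta$ are linearly independent. Define the $\pi$-periodic functions
$$r=\frac{h\cdot\sigma}{|\sigma|^2}=\frac{\tau\cdot\sigma}{|\sigma|^2}-\tfrac12(\log|\sigma|)',\qquad b=\frac{u'^\top Pu}{|\sigma|^2},\qquad e=\frac{u^\top Pu}{|\sigma|^2}.$$
The angular generator is $\mathcal L\varphi=\frac12|\sigma|^2\big(\varphi''-2(r+b)\varphi'\big)$.

Both $\sigma$ and $u'^\top Pu$ change sign under $\theta\mapsto\theta+\pi/2$. Hence $r$ and $b$ have integral zero over $[0,\pi]$, and the equation $f'=-(r+b)f$ has a positive $\pi$-periodic solution. Then $\mathcal L\varphi=\frac{|\sigma|^2}{2f^2}(f^2\varphi')'$, so $f^2/|\sigma|^2$ is a stationary density. Normalize it on $[0,\pi]$. Since $q=|h|^2+|\sigma|^2$, Lemma 1(ii) gives
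$$-2\Lambda=\int_0^\pi\Big(\frac{|h|^2}{|\sigma|^2}-1+2e\Big)f^2\,d\theta.\tag{8}$$

### B.2 An antiperiodic quadratic form

Let $n(\theta)$ be the unit vector in $\operatorname{span}(\alpha,\beta)$ that is orthogonal to $\sigma$ and satisfies $n\cdot\sigma'<0$. Let $\tau^\perp$ be the component of $\tau$ orthogonal to this span. With $\omega=n\cdot h/|\sigma|$,
$$|h|^2=(r^2+\omega^2)|\sigma|^2+|\tau^\perp|^2,\qquad \omega=\frac{n\cdot\tau}{|\sigma|}-\frac{n\cdot\sigma'}{2|\sigma|}.$$
The first term of $\omega$ changes sign under $\theta\mapsto\theta+\pi/2$. The second is half the angular speed of $\sigma$, which goes once around an ellipse as $\theta$ runs over $[0,\pi]$. Therefore $\int_0^\pi\omega=\pi$.

It follows that $\psi=f\exp\big(i\int_0^\theta\omega\big)$ satisfies $\psi(\theta+\pi)=-\psi(\theta)$. Also $\psi'+b\psi=(-r+i\omega)\psi$. Thus (8) becomes
$$-2\Lambda=|\tau^\perp|^2+\mathcal E(\psi),\qquad \mathcal E(\psi)=\int_0^\pi\Big(|\psi'+b\psi|^2+(2e-1)|\psi|^2\Big)d\theta.\tag{9}$$

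We claim that $\mathcal E\ge0$ on antiperiodic functions. For $P=0$ this is immediate, since their Fourier series contain only odd frequencies.

In general, put $\psi=zv$ with the periodic factor $z=\exp(-\int_0^\theta b)$. Then $\mathcal E$ is the quadratic form of the antiperiodic Sturm–Liouville problem
$$-(z^2v')'+(2e-1)z^2v=\mu\,z^2|\sigma|^{-2}v.$$
For $v=\ell\cdot u$, the left side equals $2z^2(bv'+ev)=2z^2|\sigma|^{-2}\,\ell\cdot Pu$. The eigenvectors of $P$ therefore give two independent eigenfunctions, whose eigenvalues are twice those of $P$. Each has exactly one zero in $[0,\pi)$.

By the oscillation theorem (Coddington and Levinson, 1955, Ch. 8, Theorem 3.1), the antiperiodic eigenvalues satisfy $\mu_1\le\mu_2<\mu_3\le\mu_4<\cdots$, and the eigenfunctions for $\mu_{2j+1}$ and $\mu_{2j+2}$ have exactly $2j+1$ zeros in $[0,\pi)$. Our two eigenvalues are thus the lowest. Hence $\mathcal E\ge0$ and $\Lambda\le0$.

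Lemma 1(iii) extends the inequality to irreducible valleys. In a reducible plane, $P$ and the $\Xi_a$ are simultaneously diagonal, and $\Lambda=\max_i(-P_{ii}-\frac12Q_{ii})\le0$.

### B.3 Equality

Let $P=0$, write $D(x)=\mathbb E[\Xi xx^\top\Xi]$, and suppose that $\Lambda=0$.

If the valley is not elliptic, the $\Xi_a$ commute and can be diagonalized together. Then some $Q_{ii}$ vanishes, so all $\Xi_a$ are multiples of one rank-one projection, and (3) holds.

If the valley is elliptic, (9) forces $\tau^\perp=0$ and $\psi=\ell\cdot u$ for some $\ell\in\mathbb C^2$. In the frame $(u,u')$,
$$D(u)=|\sigma|^2\begin{pmatrix}r^2+\omega^2&r\\ r&1\end{pmatrix}=\frac{|\sigma|^2}{|\psi|^2}\begin{pmatrix}|\psi'|^2&-\operatorname{Re}\psi'\bar\psi\\ -\operatorname{Re}\psi'\bar\psi&|\psi|^2\end{pmatrix}.$$
The last matrix represents the adjugate $\Sigma_0$ of $\operatorname{Re}(\ell\ell^*)$, which does not depend on $\theta$. Thus $D(x)=t(x)\Sigma_0$ for a scalar function $t\ge0$. Symmetry of $\Xi$ gives $v^\top D(x)v=x^\top D(v)x$, so $t(x)$ is proportional to $x^\top\Sigma_0x$. This is (3).

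Conversely, assume (3). If $\Sigma\succ0$, then $\log|\Sigma^{-1/2}X_tu|$ is a martingale whose quadratic variation grows at most linearly, so $\Lambda=0$. If $\Sigma$ is singular, $X_t$ fixes its kernel, so $\Lambda\ge0$ and again $\Lambda=0$. ∎

## Appendix C. Proof of Proposition 2

The case $Q=0$ is trivial, so rescale time to make $\|Q\|=1$. Until Section C.3, assume that $k\ge3$ and the valley is elliptic. The angular process then has a smooth positive stationary density $\rho$. Write $\langle\cdot\rangle$ for the average under $\rho$.

### C.1 A recentered Fisher identity

Define
$$s_a=V_a\log\rho+\operatorname{tr}\Xi_a,\qquad J=\langle|s|^2\rangle.$$
Integrating the divergence of $\psi\rho V_a$ over the sphere gives, for every smooth $\psi$,
$$\langle s_a\psi\rangle=\langle kh_a\psi-V_a\psi\rangle.\tag{10}$$
By symmetry of the $\Xi_a$, we have $\sum_aV_ah_a=2(q-|h|^2)$. Taking $\psi=h_a$ in (10) and summing gives
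$$\langle s\cdot h\rangle=(k+2)\langle|h|^2\rangle-2\langle q\rangle.\tag{11}$$
Taking $\psi=s_a$ gives $J=k\langle s\cdot h\rangle-\sum_a\langle V_as_a\rangle$. Finally, $\langle\mathcal L\log\rho\rangle=0$ gives
$$\sum_a\langle V_as_a\rangle=\langle V_Q\log\rho\rangle=-\langle\operatorname{div}V_Q\rangle=k\langle q\rangle-\operatorname{tr}Q.$$
Combining these three relations with $\Lambda=\frac12\langle q\rangle-\langle|h|^2\rangle$, we obtain
$$k(k+2)\Lambda+J=\frac{k(k-4)}2\langle q\rangle+\operatorname{tr}Q.\tag{12}$$
For $k\ge4$, the right side is at most $k(k-2)/2$. This proves (4), and shows that equality forces $J=0$.

### C.2 Dimension three

Here the coefficient of $\langle q\rangle$ in (12) is negative, so we must rule out concentration of $\rho$ near a direction of weak noise. Suppose that $\Lambda\ge\frac1{10}$. We show that $\Lambda=\frac1{10}$ and $J=0$.

Choose coordinates in which $M=\langle uu^\top\rangle$ is diagonal, with entries $c=c_1\ge c_2\ge c_3$. Put $\Delta=I-Q\succeq0$. Equation (12) reads
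$$15\big(\Lambda-\tfrac1{10}\big)+J=\sum_j\big(\tfrac32c_j-1\big)\Delta_{jj}.\tag{13}$$
If $c\le\frac23$, we are done. Assume $c>\frac23$, and set
$$m=1-c,\qquad r=\frac m{2c-1}\in[0,1),\qquad\delta=\Delta_{11},\qquad\epsilon=1-\langle q\rangle\ge c\delta.$$
Note that $1-r=(3c-2)/(2c-1)\le c$.

*Step 1: $\delta$ and $J$ are small.* Equation (13) gives $J\le\frac12(3c-2)\delta$. Also $\langle|h|^2\rangle=\frac12(1-\epsilon)-\Lambda\le\frac25-\frac\epsilon2$, so (11) gives $\langle s\cdot h\rangle\le-\epsilon/2$. By Cauchy–Schwarz,
$$\frac{\epsilon^2}4\le J\langle|h|^2\rangle\le\frac{3c-2}{2c}\,\epsilon\,\Big(\frac25-\frac\epsilon2\Big).$$
Hence $\epsilon\le\frac25(1-r)$, and therefore
$$c\delta\le\tfrac25(1-r),\qquad\delta\le\tfrac25,\qquad cJ\le\tfrac15(2c-1)(1-r)^2.\tag{14}$$

*Step 2: the first axis is weakly coupled to the others.* Let $\gamma=\sum_a\sum_{j>1}(\Xi_a)_{1j}^2$ and $\varphi=u_1^2$. Put
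$$\vartheta=\langle q\varphi\rangle-cQ_{11}=c\delta-\langle u_1^2\,u^\top\Delta u\rangle.$$
Cauchy–Schwarz gives $c\delta=\langle u_1(\Delta u)_1\rangle\le\delta^{1/2}\langle u_1^2\,u^\top\Delta u\rangle^{1/2}$, so $\vartheta\le cm\delta$.

We use $\langle\mathcal L\varphi\rangle=0$ in two forms. First, (7) gives $\sum_a\langle V_a^2\varphi\rangle=\langle V_Q\varphi\rangle=-2\vartheta$. Second, Itô's formula for $x_1^2/|x|^2$ reads
$$\mathcal L\varphi=\sum_a(\Xi_au)_1^2-q\varphi-2\sum_ah_aV_a\varphi.$$
Since $c_2,c_3\le m$, this gives
$$2\sum_a\langle h_aV_a\varphi\rangle=\sum_{a,j}c_j(\Xi_a)_{1j}^2-cQ_{11}-\vartheta\le-(2c-1)\gamma-\vartheta.$$
Now (10) with $\psi=V_a\varphi$ yields
$$(2c-1)\gamma\le-\tfrac23\sum_a\langle s_aV_a\varphi\rangle+\tfrac13\vartheta.$$

The vectors $V_a(u)$ are orthogonal to $u$, and $\sum_a|V_a(u)|^2\le1$. Hence $\sum_a\langle(V_a\varphi)^2\rangle\le4\langle\varphi(1-\varphi)\rangle\le4cm$. By Cauchy–Schwarz and (14),
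$$\gamma\le\frac{4\sqrt{cJm}}{3(2c-1)}+\frac{rc\delta}3\le\frac4{3\sqrt5}(1-r)\sqrt r+\frac2{15}r(1-r)\le\frac8{9\sqrt{15}}+\frac1{30}<\frac4{15}.$$
Consequently $\sum_a(\Xi_a)_{11}^2=1-\delta-\gamma>\frac13$.

*Step 3: contradiction.* Taking $\psi=1$ in (10) gives $\langle s_a\rangle=3\sum_jc_j(\Xi_a)_{jj}$. Since $\sum_a(\Xi_a)_{jj}^2\le1$, the triangle inequality in the index $a$ gives
$$\sqrt J\ge|\langle s\rangle|\ge\sqrt3\,c-3m=(3c-2)+(\sqrt3\,c-1)>3c-2.$$
But (14) gives $J\le(3c-2)^2/\big(5c(2c-1)\big)\le(3c-2)^2$. So $c>\frac23$ is impossible.

### C.3 General valleys and equality

Lemma 1(iii) extends (4) to irreducible valleys with $k\ge3$. In general, symmetry splits $F$ into orthogonal irreducible blocks, and $\Lambda$ is the largest block exponent. Blocks of dimension one have exponent $-Q/2\le0$, and blocks of dimension two are covered by Proposition 1. The constant in (4) increases with the dimension, so (4) always holds.

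Assume (5), so that the $\Xi_a$ are traceless and $\sum_a(x^\top\Xi_ax)^2=c_0|x|^4$. Taking the Laplacian gives $Q=\frac12(k+2)c_0I$. Then $\kappa$ is constant and equals the right side of (4), so equality holds.

Conversely, suppose that equality holds in an elliptic valley with $k\ge3$. We have shown that $J=0$, so $s\equiv0$. Evaluating $s_a$ at an eigenvector of $\Xi_a$, where $V_a$ vanishes, gives $\operatorname{tr}\Xi_a=0$. Ellipticity then makes $\rho$ constant. Thus $\langle q\rangle=\operatorname{tr}Q/k$, and (12) forces $Q=I$, so $V_Q=0$. Stationarity and two applications of (10) give, for every smooth $\psi$,
$$0=\sum_a\langle V_a^2\psi\rangle=k\sum_a\langle h_aV_a\psi\rangle=k\big\langle\big((k+2)|h|^2-2\big)\psi\big\rangle.$$
Hence $|h|^2$ is constant, which completes (5). ∎

## Appendix D. Proof of Proposition 3

Throughout, $\eta$ is small, and $c,C$ are positive constants independent of $\eta$. For i.i.d. invertible matrices with $\log\|A^{\pm1}\|$ integrable, the chain $w\mapsto Aw/|Aw|$ on the unit sphere has a stationary law $\nu_\eta$ such that $\chi=\int\mathbb E\log|Aw|\,d\nu_\eta$ (Furstenberg and Kifer, 1983).

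### D.1 The upper bound in (a)

For smooth $\varphi$ on the sphere of $F$, put
$$S(w)=|x|^4e^{4\varphi(x)}+|y|^4,\qquad\Phi=\tfrac14\log S.$$
The function $S$ is $C^3$, homogeneous of degree four, and comparable to $|w|^4$. Taylor's formula gives, uniformly in $w\ne0$,
$$\mathbb E\,\Phi(Aw)-\Phi(w)=-\eta\,a(w)+\eta^2b(w)+O(\eta^3),\qquad a=\frac{|y|^2\,y^\top\bar Hy}{S}.$$
Here $b$ is continuous and homogeneous of degree zero. It equals $\kappa+\mathcal L\varphi$ on $F$, because all derivatives of $\Phi$ of order at most two that involve $y$ vanish there. Since $\Phi-\log|w|$ is homogeneous of degree zero,
$$\chi/\eta^2=\int(b-a/\eta)\,d\nu_\eta+O(\eta).\tag{15}$$
The function $a$ is nonnegative and vanishes only on $F$. By compactness, $\max(b-a/\eta)\to\max(\kappa+\mathcal L\varphi)$ as $\eta\to0$. Lemma 1(i) now gives the upper bound.

### D.2 The lower bound in (a)

Restricting to an invariant subspace cannot increase $\chi$. We may therefore assume that $\mathbb R^d$ is the smallest subspace that contains $F$ and is invariant under the support of $H$. We claim that
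$$\int|y|^4\,d\nu_\eta=O(\eta^2).\tag{16}$$

For a unit vector $w$, let $t=|x|^2$, let $t_1$ be the same quantity at $Aw/|Aw|$, and let $Z=(Hw)_F$. Then $\mathbb EZ=0$ and
$$t_1-t=2\eta\,(t\,w^\top Hw-x\cdot Z)+\eta^2|Z|^2+O\big(\eta^2t+\eta^2\sqrt t\,|Z|+\eta^3|Z|^2\big).$$
For $t\le\frac12$, this gives
$$\mathbb E(t_1-t)\ge c\big(\eta t+\eta^2\mathbb E|Z|^2\big),\qquad\mathbb E(t_1-t)^2\le C\big(\eta^2t+\eta^4\mathbb E|Z|^2\big).$$
For $t>\frac12$, it gives $\mathbb E(t_1-t)\ge c\eta|y|^2-C\eta^2$ and $|t_1-t|\le C(\eta|y|+\eta^2)$.

Fix an integer $j\ge2$, on which the constants may now depend. By Taylor's formula, the expected increment of $(1-t)^j$ is at most $-c\eta t$ when $t\le\frac12$. When $t>\frac12$, it is at most
$$-c\eta|y|^{2j}+C\eta^2(|y|^2+\eta^2)^{j-1}\le-\tfrac c2\,\eta|y|^{2j}+C'\eta^{j+1},$$
by Young's inequality. The increment integrates to zero under $\nu_\eta$, so
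$$\int_{t\le1/2}t\,d\nu_\eta+\int_{t>1/2}|y|^{2j}\,d\nu_\eta=O(\eta^j).\tag{17}$$

It remains to control the mass near $t=0$. By minimality and symmetry of $H$, the form $\sum_{l=0}^{d-1}\mathbb E|(H_l\cdots H_1w)_F|^2$ is positive definite. It stays uniformly so when each $H_i$ is replaced by $H_i+\eta P=(I-A_i)/\eta$. Expand the products. Since a subproduct of length $l$ has the law of $A_l\cdots A_1$, we get
$$\sum_{l=0}^{d-1}\mathbb E|(A_l\cdots A_1w)_F|^2\ge c\eta^{2d}.$$
A point with $t\le\frac14$ stays in $\{t\le\frac12\}$ for $d$ steps. Stationarity therefore gives $c\eta^{2d}\,\nu_\eta(t\le\frac14)\le\int_{t\le1/2}t\,d\nu_\eta$. By (17) with $j=2d+2$, we have $\nu_\eta(t\le\frac12)=O(\eta^2)$. Then (17) with $j=2$ proves (16).

Take any sequence $\eta\to0$ along which $\nu_\eta$ converges weakly to some $\nu$. By (16), $\nu$ is supported in $F$, and $\int a\,d\nu_\eta=O(\eta^2)$. Equation (15) gives $\chi/\eta^2\to\int(\kappa+\mathcal L\varphi)\,d\nu$ for every $\varphi$. Hence $\int\mathcal L\varphi\,d\nu=0$, and the limit is $\Lambda$ by Lemma 1(ii).

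### D.3 Part (b)

Existence, uniqueness and convergence follow from (a) and the Bougerol–Picard theorem.

For tightness, choose $\varphi$ with $\max(\kappa+\mathcal L\varphi)<0$, and put $\Phi_1=\frac14\log(1+S)$. Its derivatives of order $i=1,2,3$ are $O((1+|w|)^{-i})$. Its increment under (1) is therefore uniformly $O(\eta)$, with mean
$$-\eta a_1+\eta^2b_1+O(\eta^3),\qquad a_1=aS/(1+S).\tag{18}$$
Here $b_1$ is bounded, and $b_1-b\to0$ as $|w|\to\infty$. As in Section D.1, (18) is at most $-c\eta^2$ outside a fixed ball, and at most $C\eta^2$ everywhere. For a small fixed $s>0$, the function $U=e^{s\Phi_1}$ then satisfies
$$\mathbb E[U(w_{n+1})\mid w_n]\le(1-c\eta^2)U(w_n)+C\eta^2.$$
Iterating and using Fatou's lemma bounds $\int U\,d\pi_\eta$ uniformly in $\eta$. So the family $\pi_\eta$ is tight.

To identify its limit, let $v=|y|^2/(1+|w|^2)$. Since $a_1\ge cv^2$, integrating (18) gives $\int v^2\,d\pi_\eta=O(\eta)$. Every limit point is thus supported in $F$. Next, the expected increment of $v^2$ is at most $-c\eta v^2(1-v)+C\eta^2v+C\eta^3$. Hence $\int v^2(1-v)\,d\pi_\eta=o(\eta)$, and every compact set disjoint from $F$ has mass $o(\eta)$.

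Apply stationarity to $f(x)f_1(y)$, where both factors are smooth and compactly supported and $f_1=1$ near zero. The first-order term is supported on a compact set disjoint from $F$, so it contributes $o(\eta^2)$. Dividing by $\eta^2$ shows that every limit point integrates to zero the generator of (2) applied to $f$.

For a diffusion with Lipschitz coefficients, a probability measure with this property for all $f\in C_c^\infty$ is stationary (Echeverría's theorem; Ethier and Kurtz, 1986, Theorem 4.9.17). Equation (2) has at most one stationary law, because $\Lambda<0$ makes any two solutions with the same noise converge to each other.

### D.4 Part (c)

Suppose that a stationary law has a finite first moment, and draw $w_0$ from it. Then $\mathbb E[x_1\mid w_0]=x_0$, while $x_1$ and $x_0$ have the same law. Jensen's inequality for the strictly convex function $\sqrt{1+|x|^2}$ forces $x_1=x_0$ almost surely. This contradicts nondegeneracy. ∎

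## Appendix E. Proof of Proposition 4

Put $\zeta=\bar z/z$. The homogeneous update is $z\mapsto z(1-\eta\xi\zeta)$, so
$$\zeta\mapsto\zeta\,\frac{1-\eta\bar\xi\bar\zeta}{1-\eta\xi\zeta}.$$
Let $\nu_\eta$ be as in Appendix D, and put $m_j=\int\zeta^j\,d\nu_\eta$. Then $m_0=1$ and $|m_j|\le1$. Expanding the logarithm gives
$$\chi=-\sum_{l\ge1}\frac{\eta^{lN}}{lN}\operatorname{Re}m_{lN}.\tag{19}$$
For $j\ge1$, stationarity gives
$$m_j=\sum_{\substack{a\ge0,\ 0\le b\le j\\ a\equiv b\ (\mathrm{mod}\ N)}}(-1)^b\binom jb\binom{j+a-1}a\,\eta^{a+b}\,m_{j+a-b}.$$
The terms with $a=b$ sum to $(1-j^2\eta^2+O(\eta^4))\,m_j$. All other terms have $a+b\ge N$. Hence $m_j=O(\eta^{N-2})$ for each fixed $j\ge1$.

Now take $j=N$. The only terms with $a\ne b$ and $a+b=N$ are $(a,b)=(0,N)$ and $(N,0)$. The first equals $(-\eta)^N$. The second is $O(\eta^N|m_{2N}|)=O(\eta^{N+1})$, because $N\ge3$. Therefore
$$m_N=\frac{(-1)^N}{N^2}\,\eta^{N-2}+O(\eta^{N-1}).$$
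Substituting in (19), where the terms with $l\ge2$ total $O(\eta^{2N})$, gives the stated expansion.

The noise in (6) is nondegenerate, since $G$ is independent of $\xi$ and has covariance $I/2$. The Bougerol–Picard theorem then gives the statement about stationary laws. ∎
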